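# Optimal Error Exponents for Spike Train Coding with Spline Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensory neuron can be modeled as a filter that fires when its output meets a moving threshold. Chattopadhyay and Banerjee showed that a sum of shifted filter kernels is recovered exactly from such spikes if the thresholds are fitted to the signal. When the spikes miss their targets, they bounded the error linearly in the timing offset. We determine how far this can be improved. Consider long signals with bounded total amplitude per kernel length and a budget of $m$ spikes per kernel length. The kernels are splines chosen for that budget, whose number, degree and number of pieces are $e^{o(m)}$. If the thresholds depend only on time and past spikes, the best worst-case error is $e^{-(\pi/2+o(1))m}$. One spontaneously firing neuron with the original threshold rule and decoder attains this, and no such ensemble, rule or decoder does better. If the thresholds may be fitted to the signal, the best error of the minimum energy decoder is $e^{-(\pi+o(1))m}$. Knowing the signal is thus worth a factor of two in spike rate. Both lower bounds fail if the size of the ensemble is unrestricted.

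## 1 Introduction

Sensory systems describe continuous stimuli by discrete spikes, and their filters appear to be tuned so that few spikes give an accurate description [17]. Chattopadhyay and Banerjee [5] gave this idea a signal processing form. An ensemble of neurons convolves the input with kernels and fires at threshold crossings. The decoder returns the signal of least energy that agrees with the crossings. Their Perfect Reconstruction Theorem recovers a sum of shifted kernels exactly, using thresholds chosen from the signal so that a spike lands on every component. If each spike misses by at most $\Delta$, their Approximate Reconstruction Theorem bounds the error norm by a multiple of $\Delta$. Their later work [6] retains this form of guarantee and adds an online decoder. Neither paper gives a lower bound on the error.

The time encoding literature gives conditions for exact recovery of bandlimited signals [13], shift-invariant spaces [9] and pulse streams with finitely many parameters [2, 15]. We ask instead how small the error can be at a given spike rate, when the kernels, the thresholds and the decoder may all be optimized. Counting dimensions does not answer this. Adaptation does not help linear measurements in the classical setting of [3, 8], but a crossing time is a nonlinear and discontinuous function of the signal, and the silence before it is informative too. Krieg, Novak and Ullrich [11] showed that about $\log_2D$ adaptive continuous measurements locate a point of $\mathbb R^D$ to any accuracy. A lower bound has to exclude such a gain for threshold crossings.

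We do so with a volume inequality (Lemmas 4 and 5), which is the main new ingredient. For spline ensembles of size $e^{o(m)}$ and the signal class of Section 3, we obtain matching upper and lower bounds:

| Thresholds depend on | Decoder | Optimal error |
|---|---|---|
| time and past spikes | minimum energy, or arbitrary | $e^{-(\pi/2+o(1))m}$ |
| the signal | minimum energy | $e^{-(\pi+o(1))m}$ |

Several tools are borrowed. Our kernel is a smoothed Kaiser–Bessel window, whose exponential accuracy on uniform grids is known from the nonuniform FFT [4, 7]. Irregular spike times are handled by Wirtinger's inequality, as in Gröchenig [10]. Lemma 3 combines a count in the spirit of Landau [12] with the sharp Remez inequality of Tikhonov and Yuditskii [18], which has an $L^2$ counterpart in [1]. Counting sign patterns to limit nonlinear approximation goes back to Warren [19]; see also [14].

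Sections 2 and 3 fix the model. Section 4 constructs the exponentially accurate neuron, and Section 5 proves the matching lower bound. Section 6 treats thresholds fitted to the signal. Section 7 shows that a size restriction is needed, and Section 8 concludes.

## 2 Coding

We take the kernel length as the unit of time. A *kernel* is a real continuous function that vanishes outside $[0,1]$ and has unit $L^2$ norm. For an ensemble $K^1,\dots,K^n$ and an input $X\in L^2(\mathbb R)$, put
$$\phi^j_t(\tau)=K^j(t-\tau),\qquad y_j(t)=\langle X,\phi^j_t\rangle .$$
The ensemble has *size* at most $S$ if $n\le S$ and each kernel is a spline with at most $S$ pieces on $[0,1]$, each of degree at most $S$. Knots and coefficients are arbitrary real numbers.

Neuron $j$ emits a spike $(t,j)$ when $y_j(t)$ equals its threshold $T^j(t)$. The after-hyperpolarization (ahp) rule of [5] is
$$T^j(t)=C^j+(M^j-C^j)\max\Big\{0,\,1-\frac{t-t^j_l}{\delta_j}\Big\},\tag{1}$$
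where $t_l^j$ is the neuron's previous spike time. We allow a negative baseline $C^j$. Such a neuron fires spontaneously, and we start it as though it had just fired.

Our first lower bound covers many more rules. A *blind rule* fixes a compact listening interval $[a,b]$. To each finite history of spikes ending at time $s$ (with $s=a$ for the empty history), it assigns continuous thresholds $T^1,\dots,T^n$ on $[s,b]$. The next spike is the lexicographically least pair $(t,j)$ with $t\ge s$ and $y_j(t)=T^j(t)$, if there is one. The dependence on the history is arbitrary, so neurons may be coupled and may have unlimited memory and precision. For one neuron this is essentially the crossing machine with feedback of [9].

*Informed thresholds* may depend on $X$, as in the Perfect Reconstruction Theorem. They can produce any finite set $\Lambda_j$ of spike times, by taking $T^j(t)=y_j(t)+\min\{1,\operatorname{dist}(t,\Lambda_j)\}$.

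## 3 Decoding

The *minimum energy decoder* returns the $X^*\in L^2(\mathbb R)$ of least norm with $\langle X^*,\phi^j_t\rangle=T^j(t)$ at every spike. By Lemmas 1 and 2 of [5], $X^*$ is the orthogonal projection of $X$ onto the span of the functions $\phi_t^j$ at the spikes. For a blind rule, an *arbitrary decoder* is any map from spike trains to $L^2(\mathbb R)$.

As in [5], signals are generated by the ensemble itself. Let $\mathcal G_L$ consist of the finite sums
$$X=\sum_p\alpha_p\phi^{j_p}_{t_p},\quad t_p\in[0,L),\qquad\text{with}\qquad a_k:=\sum_{t_p\in[k,k+1)}|\alpha_p|\le1\quad(k\in\mathbb Z).$$
Then $|y_j(t)|\le3$. We bound the amplitudes, whereas [5] bounds the number of components by the number of spikes. With that cap, informed thresholds would give zero error.

A code has *rate* $m$ if every $X\in\mathcal G_L$ produces at most $mL$ spikes. Writing $\tilde X$ for the decoder's output, the *distortion* is
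$$\sup_{X\in\mathcal G_L}L^{-1/2}\|X-\tilde X\|_2 .$$
Throughout, $m$ is a sufficiently large integer and $L\ge m^2$ is an integer. Implied constants are absolute except in Section 7, and in particular do not depend on $L$. We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$.

## 4 Exponentially Accurate Reconstruction

The bound in [5] uses one spike per component and discards the others. For a suitable kernel, the discarded spikes make the error exponentially small.

**Exponential Reconstruction Theorem:** *For each $\kappa\ge4$ there is a nonnegative kernel $K_\kappa$ of size $O(\kappa)$ with the following property. Let $\rho\ge1/2$ and define $\Delta$ by*
$$\pi/\Delta=\kappa(2+1/\rho)+1.\tag{2}$$
*Let $X=\sum_p\alpha_p\phi_{t_p}$. Suppose that, for each $p$, every closed subinterval of $[t_p-\rho,t_p+\rho]$ of length $\Delta$ contains a spike. Then*
$$\|X-X^*\|_2^2\le\kappa^{O(1)}\rho\,e^{-2\kappa}\sum_ka_k^2 .$$

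The proof needs two lemmas.

**Lemma 1:** *For $\kappa\ge4$ there is a continuous spline $W$, with at most seven pieces and degree $O(\kappa)$, that is positive on $(-1,1)$ and zero elsewhere. It satisfies $\int W=1$, $\ \tfrac12\le W(0)=\max W=O(\kappa)$, and*
$$|\hat W(\omega)|=O(\kappa^4e^{-\kappa}|\omega|^{-3})\qquad(|\omega|\ge\kappa).$$

**Proof:** Put $\beta=\kappa-1$. The Kaiser–Bessel identity [4, Eq. (6)] states that
$$\int_{-1}^1I_0\big(\beta\sqrt{1-t^2}\big)e^{-i\omega t}dt=\frac{2\sinh\sqrt{\beta^2-\omega^2}}{\sqrt{\beta^2-\omega^2}} .$$
Truncate the series of $I_0$ by setting
$$U(t)=\sum_{0\le k\le e\beta}\frac{(\beta^2(1-t^2)/4)^k}{(k!)^2}$$
on $[-1,1]$, with $U=0$ elsewhere. The omitted terms sum to at most $\sum_{k>e\beta}(e\beta/2k)^{2k}\le1$. Hence $|\hat U(\omega)|\le4$ for $|\omega|\ge\beta$, and $\int U\ge2\sinh(\beta)/\beta-2\ge ce^\kappa/\kappa$ for an absolute $c>0$.

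Convolve $U$ three times with the uniform probability density on $[-1/(3\beta),1/(3\beta)]$. The result is supported on $[-\kappa/\beta,\kappa/\beta]$. Rescale it to $[-1,1]$ and normalize its integral to obtain $W$. For $|\omega|\ge\kappa$ we then have $|\hat W(\omega)|\le4(3\kappa/|\omega|)^3/\int U$.

Convolution preserves the property of being even, nonnegative and nonincreasing in $|t|$, so $W(0)=\max W\ge\frac12$. Finally, $\max W\le\|\hat W\|_1=O(\kappa)$. $\square$

Let $K_\kappa$ be $W(2t-1)$ normalized in $L^2$. Since $\int K_\kappa\le1$, we have $|\hat K_\kappa(\omega)|\le|\hat W(\omega/2)|$.

**Lemma 2:** *Assume (2) with $\rho\ge1/2$. Let $Z\in L^2$ and $z(t)=\langle Z,\phi_t\rangle$. If $z$ has a zero in every closed subinterval of $[t_0-\rho,t_0+\rho]$ of length $\Delta$, then*
$$|z(t_0)|\le\kappa^{O(1)}e^{-\kappa}\,\|Z\|_{L^2[t_0-\rho-1,\;t_0+\rho]} .$$

**Proof:** Only the values of $Z$ on $[t_0-\rho-1,t_0+\rho]$ matter, so assume that $Z$ vanishes elsewhere and has norm one. Put
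$$\chi(t)=W((t-t_0)/\rho),\qquad g=\chi z,\qquad\Omega=2\kappa+\kappa/\rho .$$
Let $f_1=(1+|\omega|)|\hat z|$ and $f_2=(1+|\omega|)|\hat\chi|$. By Lemma 1, $\|f_1\|_2$ and $\|f_2\|_1$ are at most $\kappa^{O(1)}$. The same norms, taken over the tails $|\omega|>2\kappa$ and $|\omega|>\kappa/\rho$ respectively, are at most $\kappa^{O(1)}e^{-\kappa}$.

We have $|\omega\hat g|\le f_1*f_2$, and a sum of two frequencies exceeds $\Omega$ in modulus only if one of them lies in its tail. Young's inequality therefore gives $g'\in L^2$ and
$$\|g'\|_2^2\le\Omega^2\|g\|_2^2+\kappa^{O(1)}e^{-2\kappa}.$$
Every component of $\{g\ne0\}$ has length at most $\Delta$. Wirtinger's inequality on each component gives
$$\|g\|_2\le(\Delta/\pi)\|g'\|_2=\|g'\|_2/(\Omega+1).$$
Since $1-\Omega^2/(\Omega+1)^2\ge1/(4\kappa+1)$, it follows that $\|g'\|_2\le\kappa^{O(1)}e^{-\kappa}$. Finally, $|z(t_0)|\le2|g(t_0)|\le2\sqrt\Delta\,\|g'\|_2$. $\square$

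**Proof of the Theorem:** The residual $Z=X-X^*$ is orthogonal to $\phi_t$ at every spike, so $z$ vanishes at the spikes. By Lemma 2,
$$\|Z\|_2^2=\langle Z,X\rangle=\sum_p\alpha_pz(t_p)\le\kappa^{O(1)}e^{-\kappa}\sum_ka_k\|Z\|_{L^2[k-\rho-1,\;k+\rho+1]} .$$
No point lies in more than $2\rho+3$ of these intervals. The Cauchy–Schwarz inequality completes the proof. $\square$

**Corollary 1:** *One neuron with a kernel of size $O(m)$, the rule (1) with a negative baseline, and the minimum energy decoder achieves rate $m$ and distortion at most $\exp(-\pi m/2+O(\log m))$.*

**Proof:** Listen on $[-m,L+m]$ and take
$$C=-4,\qquad M=7m+3,\qquad\delta=\frac{m+1}{m(m-2)} .$$
After a spike, the threshold reaches $3$ in time $1/(m-2)$ and $-4$ in time $\delta$. Since $|y|\le3$, each interspike interval lies between these two times. There are thus at most $(L+2m)(m-2)\le mL$ spikes. Apply the theorem with $\Delta=\delta$ and $\rho=m$, for which (2) gives $\kappa=\pi m/2-O(1)$. $\square$

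**Import:** The improvement from linear to exponential accuracy needs no new decoder or threshold mechanism. It also holds for a positive baseline, with a smaller exponent, when all amplitudes are at least some $\alpha_0>0$. Keep $M$ and $\delta$ as above, and take $\Delta=\delta$, $\rho=1-\delta$ and
$$0<C<\alpha_0\min_{|s|\le\rho}\langle\phi_0,\phi_s\rangle .$$
Then $y>C$ within distance $\rho$ of each $t_p$, so the neuron cannot stay silent there for time $\delta$ (compare [6, Corollary 0.3]). The theorem gives $L^{-1/2}\|X-X^*\|_2\le\exp(-\pi m/3+O(\log m))$.

## 5 Lower Bound for Blind Thresholds

**Blind Threshold Theorem:** *Take any ensemble of size at most $S$, any blind rule of rate $m$ and any decoder. With $\lambda=\log(mS)$, the distortion is at least*
$$\exp\Big(-\frac{\pi m}2-O\big(\sqrt{m\lambda}+\lambda\big)\Big).$$

We use three lemmas. The first finds many quantitatively independent shifts of any kernel. The other two show that fewer spikes than shifts cannot determine their amplitudes accurately.

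**Lemma 3:** *Let $K$ be any kernel, let $D\ge1$ be an integer, and put $w_D=e^{-\pi D/(2m)}/(4\sqrt D)$.*

*(i) For each subspace $V\subset L^2$ with $\dim V<D$, some $t\in[0,m]$ has $\operatorname{dist}(\phi_t,V)\ge w_D$.*

*(ii) There are $t_1,\dots,t_D\in[0,m]$ such that $\phi_{t_1},\dots,\phi_{t_D}$ are linearly independent and the dual basis $Z_1,\dots,Z_D$ of their span satisfies $\|Z_p\|_2\le1/w_D$.*

**Proof:** Put $r=D/m$. Suppose first that $\sup|\hat K|^2\le1/(2r)$. For an orthonormal basis $(e_i)$ of $V$,
$$\int_0^m\sum_i\langle e_i,\phi_t\rangle^2dt\le\sum_i\|e_i*K\|_2^2\le m/2 .$$
So some $\phi_t$ has distance at least $2^{-1/2}$ from $V$, which suffices.

Now suppose that $\sup|\hat K|^2>1/(2r)$, and let $\varepsilon=e^{-\pi r/2}/(2\sqrt{2r})$. We claim that $E=\{\omega:|\hat K(\omega)|\ge\varepsilon\}$ has measure at least $2\pi r$. We use [18, Theorem 1.2]: if a polynomial of degree at most $q$ has modulus at most $1$ on the unit circle outside a set of arc measure $s<2\pi$, then its modulus on the whole circle is at most $\mathfrak T_q(\sec(s/4))$. Here $\mathfrak T_q$ is the Chebyshev polynomial.

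Let $K_q$ be the step function obtained by averaging $K$ over $q$ equal cells of $[0,1]$. Then $\hat K_q\to\hat K$ uniformly, and
$$|\hat K_q(\omega)|=\left|\frac{\sin(\omega/2q)}{\omega/2q}\right|\,|P_q(e^{-i\omega/q})|$$
for a polynomial $P_q$ of degree less than $q$. The first factor is at most $1$, and it is at least $2/\pi$ for $|\omega|\le\pi q$. If $|E|<2\pi r$, then for large $q$ we have $|P_q|\le2\varepsilon$ outside a set of arc measure $2\pi r/q$. Consequently
$$\sup|\hat K|\le2\varepsilon\lim_{q\to\infty}\mathfrak T_q\Big(\sec\frac{\pi r}{2q}\Big)=2\varepsilon\cosh\frac{\pi r}2\le(2r)^{-1/2}.$$
This contradiction proves the claim.

By averaging, some translate of $(2\pi/m)\mathbb Z$ contains $D$ points $\omega_1,\dots,\omega_D$ of $E$. Let $Z(\tau)=\sum_kc_ke^{i\omega_k\tau}$ on $[-1,m]$ and $Z=0$ elsewhere. Since $\dim V<D$, we can choose complex $c_k$ with $\sum|c_k|^2=1$ and $\int Zv=0$ for all $v\in V$. Then $\|Z\|_2^2\le2m$, and for $t\in[0,m]$,
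$$\int Z\phi_t=\sum_kc_k\hat K(\omega_k)e^{i\omega_kt}.$$
The mean square of this function on $[0,m]$ is at least $\varepsilon^2$. Hence some $t$ has $\operatorname{dist}(\phi_t,V)\ge\varepsilon/\sqrt{2m}=w_D$, proving (i).

For (ii), choose $t_1,\dots,t_D$ to maximize the Gram determinant. The maximum is positive by (i). Each $\phi_{t_p}$ then maximizes the distance to the span of the others. That distance equals $1/\|Z_p\|_2$ and is at least $w_D$ by (i). $\square$

**Lemma 4:** *Let $u$ be a smooth curve of unit vectors in $\mathbb R^k$, $k\ge2$, defined on an interval $I$ and of finite length $\ell$. Let $h:I\to\mathbb R$ be arbitrary. Suppose that $F$ is a Borel subset of the unit ball and that $\theta:F\to I$ is a Borel map with*
$$\langle x,u(\theta(x))\rangle=h(\theta(x)),\qquad\langle x,u(t)\rangle<h(t)\quad\text{for }t\in I,\ t<\theta(x).$$
*Then*
$$\operatorname{vol}_k(F)\le6(1+\ell)\sup_t\operatorname{vol}_{k-1}\big(\theta^{-1}(t)\big).$$

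**Proof:** Let $s(t)$ be arc length along $u$. On $\theta(F)$ we have $|h|\le1$. If $t<t'$ lie in $\theta(F)$ and $\theta(x)=t'$, then
$$h(t')=\langle x,u(t')\rangle\le\langle x,u(t)\rangle+s(t')-s(t)<h(t)+s(t')-s(t).$$
It follows that $\sigma=2s-h$ is strictly increasing on $\theta(F)$, with
$$\sigma(t')-\sigma(t)\ge\max\{s(t')-s(t),\ |h(t')-h(t)|\}.$$
Its values lie in an interval of length $2\ell+2$.

Let $Q(t)$ be a $k\times(k-1)$ matrix whose columns form an orthonormal basis of $u(t)^\perp$, transported along the curve by $Q'=-u(u')^{\mathsf T}Q$. Then $\|Q'\|\le|u'|$ in operator norm. As functions of $\sigma$, the vector $hu$ is 2-Lipschitz and $Q$ is 1-Lipschitz. Extend both to an interval, by continuity and then linearly across gaps. The map
$$\Psi(\sigma,\xi)=(hu)(\sigma)+Q(\sigma)\xi,\qquad|\xi|\le1,$$
is Lipschitz, and by Hadamard's inequality its Jacobian is at most $3$ in modulus.

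Let $F'$ be the set of pairs $\big(\sigma(\theta(x)),Q(\theta(x))^{\mathsf T}x\big)$ with $x\in F$. As the image of a Borel set under a Borel map, it is Lebesgue measurable. We have $\Psi(F')=F$, and each nonempty section of $F'$ at fixed $\sigma$ is an isometric copy of one level set of $\theta$. The area formula gives $\operatorname{vol}_k(F)\le3\operatorname{vol}_k(F')$, and Fubini's theorem finishes the proof. $\square$

**Import:** A threshold may oscillate wildly, but the part of it that produces first crossings has bounded variation. Some crossing time must therefore be shared by a large set of inputs.

**Lemma 5:** *Suppose that $n$ neurons receive $y_j(t)=\langle x,v_j(t)\rangle$ with $x\in[0,1/D]^D$. Assume that each $v_j$ is continuous and consists of at most $J$ polynomial pieces of degree at most $d$. Put $\Gamma=52nJ(d+1)$, and let $D\ge N+2$. For any blind rule, either some $x$ produces more than $N$ spikes, or two points $x,x'$ produce the same spike train and satisfy*
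$$\|x-x'\|_\infty\ge(D\Gamma)^{-1-D/(D-N)} .$$

**Proof:** Assume that no $x$ produces more than $N$ spikes. Let $F$ be a Borel subset of the cube whose points share an initial history ending at time $s$. Suppose that $F$ has positive volume $v$ in an affine subspace $A$ of dimension $k\ge2$. We claim that some Borel subset of $F$ has a common next event (a specified spike, or final silence) and has volume at least $v/\Gamma$, either in $A$ or in a hyperplane of $A$. In the case of silence, the volume is taken in $A$.

The current thresholds are the same for all points of $F$. Each neuron's first crossing time is lower semicontinuous in $x$, so the sets below are Borel. Let $\Pi$ be the orthogonal projection onto the direction space of $A$, and let $x_0$ be the point of $A$ nearest the origin. Then $|x-x_0|\le1$ on $F$. Split $F$ into three parts.

1. The points with no further spike.
2. The points whose next spike $(t,j)$ has $\Pi v_j(t)=0$. Here $y_j(t)$ is constant on $A$, so the equality $y_j(t)=T^j(t)$ holds throughout $F$. Only the least such pair can be a next spike, so this part has a common next event.
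3. All remaining points.

For the third part, remove the zeros of $\Pi v_j$ from the polynomial pieces of $v_j$ in $[s,b]$. This leaves at most $J(d+1)$ intervals for each $j$. On them define
$$u=\frac{\Pi v_j}{|\Pi v_j|},\qquad h=\frac{T^j-\langle x_0,v_j\rangle}{|\Pi v_j|}.$$
By Crofton's formula [16], the length of a spherical curve is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin. On each polynomial piece there are almost surely at most $d$ intersections. Thus the total length of $u$ is at most $\pi dJ$.

Classify the third part by the firing neuron $j$, by the interval containing the firing time, and by the sign of $y_j-T^j$ before that time. The sign is constant by continuity, and we choose it to be negative if the spike occurs at $s$. Lemma 4 applies to each class, in the variable $x-x_0$, with $(u,h)$ or $(-u,-h)$. Its constants sum to at most
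$$2n\cdot6\big(J(d+1)+\pi dJ\big)<50nJ(d+1).$$
Suppose that the first two parts, and all level sets in the third, had volume below $v/\Gamma$. Then $v<(2+50nJ(d+1))v/\Gamma\le v$, which is impossible. This proves the claim.

Start from the cube, of volume $D^{-D}$, and apply the claim repeatedly. Silence is selected within $N+1$ steps, and the dimension falls at most $N$ times. We obtain a set with a single spike train, of dimension $k\ge D-N$ and volume at least $(D\Gamma)^{-D}$. Its Euclidean diameter $R$ is at most $1$, so
$$R^{D-N}\ge R^k\ge(D\Gamma)^{-D}.$$
Two of its points are at distance at least $R/(2\sqrt D)\ge R/(D\Gamma)$ in the maximum norm. $\square$

**Proof of the Theorem:** Put $B=\lfloor L/(m+3)\rfloor$ and $N=m^2+8m$. For $0\le i<B$, call $i(m+3)+[0,m]$ the $i$th *block* and $i(m+3)+[-1,m+1]$ its *window*. The windows are disjoint. Components placed in a block vanish outside its window, and so do their convolutions with every kernel.

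Since $L\ge m^2$, we have $B\ge(L/m)(1-4/m)$. For $m\ge8$ this gives $mL\le BN$ and $B\ge L/(2m)$. Hence:

$(*)$ *For a train of at most $mL$ spikes and any $B$ disjoint time intervals, at least $B/(N+1)$ of the intervals contain at most $N$ spikes each.*

Let $q=\lceil\sqrt{m\lambda}\rceil$ and $D=N+qm$. Apply Lemma 3(ii) to $K^1$, and put $X_x=\sum_px_p\phi^1_{t_p}$ for $x\in[0,1/D]^D$. Then
$$\|X_x-X_{x'}\|_2\ge w_D\|x-x'\|_\infty .$$
The convolutions of $X_x$ are $\langle x,v_j(t)\rangle$, where $v_j(t)=(\langle\phi^1_{t_p},\phi^j_t\rangle)_{p\le D}$. A cross-correlation of two of the splines has at most $(S+1)^2$ knots and degree at most $2S+1$. So Lemma 5 applies with
$$J=D(S+1)^2+1,\qquad d=2S+1,\qquad\log(D\Gamma)=O(\lambda).\tag{3}$$
Let $\gamma$ be the separation that it provides. Since $D/(D-N)=1+(m+8)/q$, we have $\log(1/\gamma)=O(\sqrt{m\lambda}+\lambda)$.

We build $X,X'\in\mathcal G_L$ block by block, using translates of the signals $X_x$. Suppose that their spikes agree up to the end of window $i-1$. From then until the end of window $i$, the encoder is a blind rule acting on block $i$ alone, and it is the same rule for both signals. If some $x$ causes more than $N$ spikes in this interval, put that $x$ in both signals. Otherwise use the pair $x,x'$ from Lemma 5. In either case the spikes continue to agree, and later blocks cannot alter them.

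The finished signals have the same spike train. By $(*)$, the second case occurred at least $B/(N+1)$ times, so
$$\|X-X'\|_2^2\ge\frac{L}{2m(N+1)}\,w_D^2\gamma^2 .$$
Any decoder errs by at least $\frac12\|X-X'\|_2$ on one of the two signals. Since $\log(1/w_D)=\frac\pi2(m+8+q)+O(\lambda)$, the theorem follows. $\square$

**Import:** When $\log S=o(m)$, extra neurons, coupling between them and nonlinear decoding all leave the exponent of Corollary 1 unchanged. The hard signals then have at most $(1+o(1))mL$ components, with nonnegative amplitudes and positions known to the decoder.

For the coder and decoder of [5], one weak component already shows the same limit, and the kernels need not be splines.

**Corollary 2:** *Let any finite ensemble use rule (1) with $C^j\ne0$ and $M^j>\max\{0,C^j\}$. Suppose that the zero input produces at most $mL$ spikes, whose functions $\phi_t^j$ are linearly independent. Then for some $t\in[0,L)$ the signals $X=\alpha\phi^1_t$ satisfy*
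$$\liminf_{\alpha\to0}\frac{\|X-X^*\|_2}{\|X\|_2}\ge\exp\big(-\pi m/2-O(\log m)\big).$$

**Proof:** Let $V$ be the span of the spikes of the zero input. By $(*)$, some window $i$ contains at most $N$ of them. The restriction of $V$ to $i(m+3)+[-1,m]$ then has dimension at most $N$. Lemma 3(i) gives a $t$ in that block with $\operatorname{dist}(\phi_t^1,V)\ge w_{N+1}$.

For $X=\alpha\phi_t^1$ we have $|y_j|\le|\alpha|$. When $\alpha$ is small, neurons with $C^j>0$ are silent. Those with $C^j<0$ fire once on each descent of the threshold, at a moment when $|T^j|\le|\alpha|$. The spike times therefore converge to those of the zero input, except that spikes at the end of the listening interval may be lost. Losing spikes can only increase the error, and linear independence makes the projection continuous in the spike times. $\square$

## 6 Informed Thresholds

We now give the encoder the freedom it has in the Perfect Reconstruction Theorem.

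**Informed Threshold Theorem:** *Use the minimum energy decoder.*

*(a) There is a two-kernel ensemble of size $O(m)$ for which informed thresholds achieve rate $m$ and distortion at most $\exp(-\pi m+O(\sqrt m))$.*

*(b) For any ensemble of size at most $S$ and any informed thresholds of rate $m$, the distortion is at least $\exp(-\pi m-O(\sqrt{m\lambda}+\lambda))$, where $\lambda=\log(mS)$.*

**Proof of (a):** The plan is to make the amplitudes positive by adding a constant, and then to place the spikes at Gauss quadrature nodes. The second kernel removes the constant at little cost.

Put
$$q=\lceil\sqrt m\rceil,\qquad\Omega=2\pi(m-2q),\qquad\kappa=\tfrac12\Omega(1-1/q)=\pi m-O(\sqrt m).$$
Let $K^1$ be the function $W$ of Lemma 1, rescaled to $[0,1-1/q]$ and normalized. Then
$$|\hat K^1(\omega)|\le m^{O(1)}e^{-\kappa}|\omega|^{-3}\qquad(|\omega|\ge\Omega).\tag{4}$$
Let $K^2=c\,K^1*(q\mathbf 1_{[0,1/q]})$. The normalizing constant satisfies $c\le1/\|K^1\|_1\le\max K^1=O(m)$, and $\phi^2_t=cq\int_{t-1/q}^t\phi^1_s\,ds$. For a finite signed measure $\mu$, write $\Phi\mu=\int\phi^1_t\,d\mu(t)$.

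Split $X\in\mathcal G_L$ into $\lceil L/m\rceil$ groups according to whether $t_p\in[im,(i+1)m)$. Each group equals $\Phi\mu$ for a measure $\mu$ on $[im-1/q,(i+1)m]$ of total variation at most $m^{O(1)}$. We approximate it in three steps.

*Smoothing.* With $P_k$ the Legendre polynomials, let
$$\psi(t)=\Omega\sum_{k=0}^m(k+\tfrac12)P_k(0)P_k(\Omega t)$$
for $|t|\le1/\Omega$, and let $\psi=0$ elsewhere. Then $\int\psi f=f(0)$ for every polynomial $f$ of degree at most $m$. Also $\|\psi\|_1\le(m+1)^2$ and $\|\psi\|_\infty\le m^{O(1)}$. Taylor's theorem gives $|1-\hat\psi(\omega)|\le(m+1)^2/(m+1)!$ for $|\omega|\le\Omega$. With (4), this yields
$$\|\Phi\mu-\Phi(\mu*\psi)\|_2\le m^{O(1)}e^{-\kappa}.$$

*Adding a constant.* The density $\mu*\psi$ is supported in $H=[im-1,(i+1)m+1]$. Put $A=1+\|\mu*\psi\|_\infty$ and $\nu=(\mu*\psi+A\mathbf 1_H)\,dt$. This is a positive measure of mass at most $m^{O(1)}$. The added signal $\Phi(A\mathbf 1_H)$ is exactly a combination of $q(m+2)$ functions $\phi^2_t$.

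*Quadrature.* Let $n_0=(m-2q)(m+3)$, and let $t_c$ be the midpoint of $H$. Substitute $x=\tan(\pi(t-t_c)/(m+3))$. A trigonometric polynomial of period $m+3$ and degree below $n_0$ becomes $f(x)/(1+x^2)^{n_0-1}$, with $f$ a polynomial of degree at most $2n_0-2$. Apply Gauss quadrature to the weight $(1+x^2)^{1-n_0}d\nu$. It gives a positive measure $\nu'$, with $n_0$ atoms in $H$, that integrates all these trigonometric polynomials as $\nu$ does. In particular, the two masses agree.

The function $\Phi(\nu-\nu')$ is supported in an interval of length $m+3$. Its Fourier coefficients on that interval vanish at all frequencies of modulus below $2\pi n_0/(m+3)=\Omega$. Parseval's identity and (4) give $\|\Phi(\nu-\nu')\|_2\le m^{O(1)}e^{-\kappa}$.

Thus $\Phi\nu'-\Phi(A\mathbf 1_H)$ approximates the group to within $m^{O(1)}e^{-\kappa}$, using at most $(m-q)(m+3)$ shifted kernels. The total number of these is at most
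$$(L/m)(1+1/m)(m-q)(m+3)\le mL,$$
because $q\ge4$. The supports of the group errors overlap at most twofold, so the total error is at most $\sqrt L\,m^{O(1)}e^{-\kappa}$. Choose thresholds that fire at exactly these shifts. The projection $X^*$ is at least as accurate. $\square$

**Proof of (b):** Keep $B$, $N$ and $q=\lceil\sqrt{m\lambda}\rceil$ from Section 5, but now take $D=2N+qm$. Define $X_x$, $Z_p$ and $\Gamma$ as before, so that (3) still holds. For a combination $Y$ of $N$ shifted kernels, let $c(Y)=(\langle Y,Z_p\rangle)_{p\le D}$.

Choose for each term a neuron $j$ and a polynomial piece of $v_j$. There are at most $(nJ)^N$ choices. For each of them, $c(Y)$ is a polynomial map of degree at most $d+1$ in the $2N$ coefficients and times.

Divide $[0,1/D]^D$ into $G^D$ equal open cubes. Warren's theorem [19] states that $r\ge k$ real polynomials of degree at most $d'$ in $k$ variables realize at most $(4ed'r/k)^k$ sign vectors in $\{\pm1\}^r$. Apply it to the $D(G+1)$ polynomials $c_p-i/(DG)$ with $0\le i\le G$. The number of open cubes that contain some $c(Y)$ is at most
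$$(nJ)^N\big(11(d+1)DG\big)^{2N}\le(D\Gamma G)^{2N}.$$
For $G=\lfloor(D\Gamma)^{2N/(D-2N)}\rfloor+1$, this is less than $G^D$. Let $x$ be the center of a cube that is missed. Then every such $Y$ has
$$|\langle X_x-Y,Z_p\rangle|\ge\frac1{2DG}\quad\text{for some }p .$$

Form $X$ by placing a translate of $X_x$ in every block. Whatever thresholds are chosen for $X$, at least $B/(N+1)$ windows contain at most $N$ spikes, by $(*)$. The translates of the $Z_p$ belonging to such a window are supported in it, and they are orthogonal to all spikes outside it. So the $L^2$ norm of $X-X^*$ on that window is at least $w_D/(2DG)$. Finally,
$$\log(1/w_D)=\pi m+O(q+\lambda),\qquad\log G=O(\sqrt{m\lambda}+\lambda).$$
Summing the squared errors over these windows proves (b). $\square$

**Import:** An informed spike hands the decoder two free real numbers, its time and its threshold value. For a blind spike, the spike train determines the value. The two exponents show that, for spline ensembles of size $e^{o(m)}$, this difference accounts to leading order for the whole advantage of knowing the signal.

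## 7 Large Ensembles

The lower bounds depend on $S$ only through $\log S$, but some dependence is necessary.

**Large Ensemble Theorem:** *For every $\varepsilon>0$ there is a spline ensemble such that, for every integer $L\ge2$, some blind rule of rate $3$ has distortion at most $3\varepsilon$ under the minimum energy decoder.*

**Proof:** Fix a spline kernel $K^0$. For signals generated by $K^0$, the segments $x_k(s)=X(k-s)$, $0\le s\le1$, form a bounded equicontinuous family. So there are finitely many spline kernels $u_1,\dots,u_n$ such that every segment is within $\varepsilon$, in $L^2[0,1]$, of a nonnegative multiple of some $u_j$.

Adjoin the kernels $K^j=(K^0+\gamma u_j)/c_j$, where $c_j$ normalizes and $\gamma>0$ is small. Segments of the enlarged signal class are then within $2\varepsilon$ of such a multiple. Put $U_j(t)=\langle X,u_j(t-\cdot)\rangle$, so that $c_jy_j=y_0+\gamma U_j$. The functions $y_0$ and $U_j$ are bounded by $3$ and uniformly Lipschitz. Implied constants below depend only on $K^0$ and the $u_j$.

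All thresholds rest at $4$. At each integer $k=0,\dots,L$, lower $T^0$ linearly to $-4$ over a time $\gamma^2$. Neuron $0$ fires at some time $s$, which reveals $y_0(s)$. Reset $T^0$, and for $j\ge1$ set
$$c_jT^j(t)=y_0(s)+\gamma\vartheta(t),$$
where $\vartheta$ falls linearly from $4$ to $-4$ over a time $\gamma^2$. When one of these neurons fires, reset all thresholds. This uses $2(L+1)\le3L$ spikes.

During the two descents, $y_0$ and the $U_j$ change by $O(\gamma^2)$. The neuron $j$ that fires therefore maximizes $U_j(k)=\langle x_k,u_j\rangle$ up to $O(\gamma)$. Hence $x_k$ has squared distance at most $4\varepsilon^2+O(\gamma)$ from the line spanned by $u_j$. If this second spike occurs at $s'$, the span of the two spikes contains
$$\gamma^{-1}\big(c_j\phi^j_{s'}-\phi^0_s\big)=u_j(k-\cdot)+O(\gamma),$$
with the error measured in $L^2$. These functions have bounded overlap as $k$ varies. The distortion is thus at most $\sqrt{3/2}\,(2\varepsilon+O(\sqrt\gamma))$, which is below $3\varepsilon$ for small $\gamma$. $\square$

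## 8 Conclusion

For spline ensembles of subexponential size, the optimal error exponent on $\mathcal G_L$ is $\pi/2$ with blind thresholds and any decoder. It is $\pi$ with informed thresholds and the minimum energy decoder. The blind optimum is attained by a single neuron of the kind proposed in [5], provided that it fires spontaneously and its kernel is chosen for the spike rate.

Our upper bounds assume exact spike times, and we have not studied timing noise. We do not know whether the blind lower bound holds for a bounded number of arbitrary continuous kernels, beyond the setting of Corollary 2. We also do not know whether rule (1) with positive baselines can reach the exponent $\pi/2$.
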